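\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\relu}{h}
\newcommand{\mrelu}{\bar{h}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\defeq}{\mathrel{{:}{=}}}
\newcommand{\Exp}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Counting the Breakpoints of One-Dimensional ReLU DNNs by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kogan, Jananthan, and Kepner showed that a wide, randomly initialized ReLU network with one input and one output has asymptotically one breakpoint per hidden neuron in expectation. We give a short, elementary proof. It rests on the fact that $\max(t,0)$ and $\min(t,0)$ are the numbers $t$ and $0$ in some order. The argument works directly at finite width: for hidden widths $n_1,\dots,n_L$ and any independent, symmetric, atomless weights and biases, the expected number of breakpoints is exactly $\sum_{\ell} n_\ell \prod_{k \neq \ell}(1-2^{-n_k})$.
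\end{abstract}

\section{Introduction}

A deep neural network (DNN) with rectified linear unit (ReLU) activations computes a piecewise-linear function, and the number of pieces is a common measure of its complexity. That number can be exponential in the depth \cite{montufar}, but it is far smaller at random initialization. For one-dimensional (1D) input, Chen, Gamst, and Walker conjectured from experiments that each neuron contributes one breakpoint on average \cite{chen}. Hanin and Rolnick proved that the expected count on a bounded interval grows linearly with the number of neurons \cite{haninrolnick}.

Kogan, Jananthan, and Kepner obtained the asymptotic constant $1$ on the whole line under He initialization \cite{kogan}. They pass to the infinite-width Gaussian process, expand its covariance recursion, integrate the resulting density of zeros, and then estimate how many breakpoints survive to the output. \"Ozkan and Hirsch start instead from a Kac--Rice formula for the finite network and justify the limit by uniform integrability, for compact intervals and proportional widths \cite{ozkan}. Li uses Rice's formula to obtain an exact product formula for a different count, the decision-boundary crossings of a bias-free Gaussian network along a great circle \cite{li}. A thesis of Montens announces a proof of a depth-independent formula for the expected number of regions \cite{montens}. We have seen only its abstract, so we cannot compare methods, and we claim no priority for having an exact formula.

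Our aim is a proof of the theorem of \cite{kogan} that needs no Gaussian computation, no density of zeros, no limit theorem, and no separate survival estimate. The starting idea is known: by sign symmetry, a random ReLU network at one \emph{fixed} input behaves like a linear network in which each neuron is deleted with probability $1/2$. See Hanin and Nica \cite{haninnica} and \cite[Prop.~5.2]{leshouches}. Averaging over signs is also classical in geometric probability \cite{wendel}. A fixed input, however, is almost surely not a breakpoint. Our observation is that the replacement can be made one neuron at a time through an identity valid at all inputs simultaneously, so that it applies to breakpoint counts. No result from the works above is used in the proof.

\S\ref{sec:background} fixes the model, \S\ref{sec:regions} states the theorem, and \S\ref{sec:proof} proves it.

\section{Background}\label{sec:background}

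We write $\relu(t) \defeq \max(t,0)$ for the ReLU and
\begin{equation*}
    \mrelu(t) \defeq \min(t,0) = -\relu(-t)
\end{equation*}
for its reflection. The identity function and the zero function on $\mathbb{R}$ are written $\id$ and $0$.

\begin{definition}
Let $T = (1,n_1,\dots,n_L,1)$, with $L$ and all $n_\ell$ positive integers. A \emph{ReLU DNN} $\Phi \colon \mathbb{R} \to \mathbb{R}$ of \emph{topology} $T$ has $L$ hidden layers of widths $n_1,\dots,n_L$, with consecutive layers fully connected. The \emph{pre-activation} $s_u(x)$ of a neuron $u$ at input $x$ is its bias $b_u$ plus the weighted sum of the outputs of the preceding layer. The input neuron outputs $x$, a hidden neuron $u$ outputs $\relu(s_u(x))$, and $\Phi(x)$ is the pre-activation of the output neuron.
\end{definition}

\begin{definition}
An initialization is \emph{symmetric} if the weights and biases are independent and each has an atomless distribution that is invariant under $t \mapsto -t$.
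\end{definition}

The initialization in \cite{kogan}, with layer-$\ell$ weights $\Normal(0,2/n_{\ell-1})$, where $n_0 = 1$, and biases $\Normal(0,\sigma_b^2)$, where $\sigma_b \neq 0$, is symmetric. Throughout, $\Phi$ is a symmetrically initialized ReLU DNN of topology $T$, its set of hidden neurons is $H$, and $N \defeq |H| = \sum_{\ell=1}^L n_\ell$.

\begin{definition}
A \emph{variant} of $\Phi$ is a network with the same weights and biases in which each hidden neuron is assigned its own nonrandom activation from $\{\relu,\mrelu,\id,0\}$.
\end{definition}

In particular, $\Phi$ is a variant of itself. In any variant, the pre-activations and the output are continuous and piecewise affine, with finitely many pieces.

\section{Linear Regions}\label{sec:regions}

The linear regions of $\Phi$ are the intervals into which its slope changes cut the line.

\begin{definition}
A \emph{breakpoint} of a network is a point of $\mathbb{R}$ at which its output is not differentiable. We let $R(T)$ be the number of breakpoints of $\Phi$, so that $\Phi$ has $R(T)+1$ linear regions.
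\end{definition}

\begin{theorem}\label{thm:main}
For every topology $T$ and every symmetric initialization,
\begin{equation}\label{eq:exact}
    \Exp[R(T)] = \sum_{\ell=1}^{L} n_\ell \prod_{\substack{1 \le k \le L \\ k \neq \ell}} \big(1-2^{-n_k}\big).
\end{equation}
In particular, for each depth $L$,
\begin{equation}\label{eq:limit}
    \lim_{\min(n_1,\dots,n_L) \to \infty} \frac{\Exp[R(T)]}{\sum_{\ell=1}^L n_\ell} = 1.
\end{equation}
\end{theorem}

The main theorem of \cite{kogan} is \eqref{eq:limit} for the Gaussian initialization above. As there, breakpoints are counted on all of $\mathbb{R}$ and the widths may grow at unrelated rates.

\section{Proof of Main Result}\label{sec:proof}

We first attribute each breakpoint to a single neuron $v$ (Lemma~\ref{lem:zeros}). We then show that, on average, the number attributed to $v$ is unchanged when any other ReLU is replaced by $\id$ or $0$ according to a fair coin (Lemma~\ref{lem:replace}). Once $v$ is the only ReLU left, there is at most one breakpoint to count.

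For a variant $\Psi$ and $v \in H$, let
\begin{equation*}
    R_v(\Psi) \defeq \#\{\text{breakpoints $x$ of $\Psi$ with $s_v(x)=0$}\},
\end{equation*}
where $s_v$ is computed in $\Psi$. The first lemma is a standard genericity fact (compare \cite{haninrolnick,ozkan}).

\begin{lemma}\label{lem:zeros}
In any variant, almost surely no two hidden neurons have pre-activations with a common zero.
\end{lemma}
\begin{proof}
Take $u \neq v$, named so that $u$ is not in an earlier layer than $v$. The function $s_v - b_v$ does not depend on $b_v$, and the only values it takes infinitely often are those on its finitely many constant pieces. Almost surely $-b_v$ is none of these, so the zero set $Z$ of $s_v$ is finite. Neither $Z$ nor $s_u - b_u$ depends on $b_u$. Hence almost surely $-b_u$ is none of the finitely many values of $s_u - b_u$ on $Z$.
\end{proof}

\begin{lemma}\label{lem:replace}
Let $u \neq v$ be hidden neurons. Let $\Psi_{\relu}, \Psi_{\mrelu}, \Psi_{\id}, \Psi_{0}$ be variants that differ only in the activation at $u$, which is given by the subscript. Then
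\begin{equation*}
    \Exp[R_v(\Psi_{\relu})] = \tfrac12 \Exp[R_v(\Psi_{\id})] + \tfrac12 \Exp[R_v(\Psi_{0})].
\end{equation*}
\end{lemma}
\begin{proof}
We claim that almost surely
\begin{equation}\label{eq:pair}
    R_v(\Psi_{\relu}) + R_v(\Psi_{\mrelu}) = R_v(\Psi_{\id}) + R_v(\Psi_{0}).
\end{equation}
Fix parameters for which the conclusion of Lemma~\ref{lem:zeros} holds in all four networks. The function $s_u$ is the same in all four. Consider any $x \in \mathbb{R}$.
\begin{itemize}
    \item If $s_u(x) > 0$, then near $x$ the networks $\Psi_{\relu}$ and $\Psi_{\id}$ have the same pre-activations and output, and so do $\Psi_{\mrelu}$ and $\Psi_{0}$.
    \item If $s_u(x) < 0$, the same holds with $\id$ and $0$ exchanged.
    \item If $s_u(x) = 0$, then $s_v(x) \neq 0$ in all four networks.
\end{itemize}
In each case $x$ is counted equally often on the two sides of \eqref{eq:pair}, which proves the claim.

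Now negate the bias of $u$ and all weights entering or leaving $u$. In $\Psi_{\relu}$, this turns the signal $w\,\relu(s_u)$ sent along an outgoing edge of weight $w$ into
\begin{equation*}
    (-w)\,\relu(-s_u) = w\,\mrelu(s_u).
\end{equation*}
So $s_v$ and the output become those of $\Psi_{\mrelu}$ at the original parameters. The negation preserves the joint distribution of the parameters, and therefore $\Exp[R_v(\Psi_{\relu})] = \Exp[R_v(\Psi_{\mrelu})]$. Taking expectations in \eqref{eq:pair} gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If no hidden pre-activation vanishes at $x$, then all of them keep their signs near $x$, and $\Phi$ is affine there. By Lemma~\ref{lem:zeros}, it follows that almost surely
\begin{equation}\label{eq:sum}
    R(T) = \sum_{v \in H} R_v(\Phi).
\end{equation}

Fix $v$ in layer $\ell$. For $S \subseteq H \setminus \{v\}$, let $\Phi_S$ be the variant with activation $\relu$ at $v$, $\id$ on $S$, and $0$ elsewhere. Applying Lemma~\ref{lem:replace} to each $u \neq v$ in turn gives
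\begin{equation}\label{eq:average}
    \Exp[R_v(\Phi)] = \frac{1}{2^{N-1}} \sum_{S \subseteq H \setminus \{v\}} \Exp[R_v(\Phi_S)].
\end{equation}
Since $v$ is the only nonlinear neuron of $\Phi_S$, in that network
\begin{equation*}
    s_v(x) = ax + d, \qquad \Phi_S(x) = px + q + c\,\relu(ax+d),
\end{equation*}
with coefficients that do not depend on $x$. Thus $R_v(\Phi_S)$ is $1$ if $ac \neq 0$ and is $0$ otherwise.

Multiplying out the linear layers before and after $v$ expresses $ac$ as a sum over the input--output paths through $v$ whose other hidden neurons all lie in $S$, each path contributing the product of its weights. If $S$ misses a hidden layer other than layer $\ell$, there is no such path and $ac = 0$. Otherwise $ac$ is a nonzero polynomial in the weights, because distinct paths give distinct monomials. Then $ac \neq 0$ almost surely, since the weights are independent and atomless.

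So \eqref{eq:average} is the probability that a uniformly random subset $S$ meets every hidden layer other than layer $\ell$, namely
\begin{equation*}
    \Exp[R_v(\Phi)] = \prod_{k \neq \ell} \big(1-2^{-n_k}\big).
\end{equation*}
Substituting into \eqref{eq:sum} proves \eqref{eq:exact}. With $m \defeq \min_\ell n_\ell$, we obtain
\begin{equation*}
    \big(1-2^{-m}\big)^{L-1} \le \frac{\Exp[R(T)]}{N} \le 1,
\end{equation*}
and \eqref{eq:limit} follows.
\end{proof}

\section{Conclusion}

The law of one breakpoint per neuron follows from sign symmetry. Neither Gaussianity nor He scaling plays a role, so Theorem~\ref{thm:main} also covers the uniform weights and biases used in the experiments of \cite{chen}. The factors $1-2^{-n_k}$ with $k > \ell$ are the survival probabilities that appear in \cite{chen,kogan,ozkan}. Here they arise together with the factors for $k < \ell$ from one event, that the random linear network has a path through the given neuron.

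Formula \eqref{eq:exact} also shows how fast the depth may grow. When all widths equal $n$, the ratio $\Exp[R(T)]/N$ is $(1-2^{-n})^{L-1}$, which tends to $1$ as $n \to \infty$ exactly when $L = o(2^n)$. The method gives only the mean: the pairing behind \eqref{eq:pair} changes from one input to another, so the variance of $R(T)$ would require a further argument.

\begin{thebibliography}{10}

\bibitem{montufar}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio, ``On the number of linear regions of deep neural networks,'' in \emph{Advances in Neural Information Processing Systems}, vol.~27, 2014.

\bibitem{chen}
K.~K. Chen, A.~C. Gamst, and A.~K. Walker, ``Knots in random neural networks,'' arXiv:1811.11152, 2018.

\bibitem{haninrolnick}
B.~Hanin and D.~Rolnick, ``Complexity of linear regions in deep networks,'' in \emph{Proc. 36th International Conference on Machine Learning}, PMLR vol.~97, pp.~2596--2604, 2019.

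\bibitem{kogan}
J.~Kogan, H.~Jananthan, and J.~Kepner, ``Complexity of one-dimensional ReLU DNNs,'' arXiv preprint, Dec. 2025.

\bibitem{ozkan}
R.~\"Ozkan and C.~Hirsch, ``Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas,'' arXiv:2609.32695, 2026.

\bibitem{li}
J.~Li, ``Tropical boundary complexity of deep ReLU binary classifiers,'' arXiv:2612.08594, 2026.

\bibitem{montens}
A.~Montens, ``On the number of linear regions in a rectified network,'' Master's thesis, \'Ecole polytechnique de Louvain, UCLouvain, 2026.

\bibitem{haninnica}
B.~Hanin and M.~Nica, ``Products of many large random matrices and gradients in deep neural networks,'' \emph{Communications in Mathematical Physics}, vol.~376, pp.~287--322, 2020.

\bibitem{leshouches}
Y.~Bahri, B.~Hanin, A.~Brossollet, V.~Erba, C.~Keup, R.~Pacelli, and J.~B. Simon, ``Les Houches lectures on deep learning at large \& infinite width,'' arXiv:2309.01592, 2023.

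\bibitem{wendel}
J.~G. Wendel, ``A problem in geometric probability,'' \emph{Mathematica Scandinavica}, vol.~11, pp.~109--111, 1962.

\end{thebibliography}

\end{document}
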